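# CONVEX SEPARATION AND THE WORST-CASE RATE OF THE STATISTICAL METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## FOREWORD

The statistical method (sample average approximation, empirical risk minimization) is studied for convex integrands with a common Lipschitz constant. The feasible set is an arbitrary convex compact set in an arbitrary Banach space. For every sample size, the worst-case error of the empirical solutions, measured by the true objective, is found up to absolute constant factors. It is determined by the Rademacher average of linear functions and by a new geometric quantity, formed from distances between points and convex hulls along a binary tree. In spaces of nontrivial type this quantity is equivalent to a truncation of Talagrand's functional $\gamma_1$.

## CONTENTS

1. Introduction
2. Convex separation, its properties
3. The statistical method, an inequality for random signs
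4. The rate of convergence, its exactness

References

## 1. Introduction.

Ermoliev and Norkin [5] proved that the statistical method is consistent for Lipschitz integrands on compact subsets of a separable Banach space. Their rate $1/\sqrt s$, where $s$ is the sample size, is derived from a central limit theorem and is obtained only in $R^n$. It concerns optimal values and $\varepsilon$-optimal sets, while exact solutions are left without a rate. Which property of a feasible set in a Banach space determines the accuracy of these solutions?

We answer this question for integrands that are convex and Lipschitz with a nonrandom constant $L$. Let $X$ be a convex compact set, and let $\Delta_s$ be the largest true optimality gap of a solution of the empirical problem. We prove (Theorem 4.11) that

$$\frac L{24}\Big(\ell_s(X)+\frac{\kappa_s(X)}s\Big)\le \sup E\Delta_s\le CL\Big(\ell_s(X)+\frac{\kappa_s(X)}s\Big),\qquad s=1,2,\dots$$

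Here the supremum is taken, for each $s$, over all such programs on $X$, and $C$ is an absolute constant. The number $\ell_s(X)$ is the Rademacher average of linear functions on $X$. The number $\kappa_s(X)$ is introduced in Definition 2.1. Nothing is assumed about the norm, the dimension, smoothness, growth of the objective or uniqueness of solutions.

The closest earlier results, due to Feldman [6] and to Carmon, Livni and Yehudayoff [3], concern unit balls of finite-dimensional spaces. The upper bound in [3] uses a covering of $X$. Ours uses no covering numbers of $X$. Instead, from any program on which the method is inaccurate for a nonlinear reason, we extract a tree of points in which each branch is separated from the convex hull of the others.

## 2. Convex separation, its properties

Throughout, $B$ is a real Banach space, $X\subset B$ is a convex compact set of diameter $D>0$, and $d(x,Y)$ is the distance from $x$ to a set $Y$. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated. We write $a\asymp b$ if $ca\le b\le Ca$. For a word $\sigma\in\{0,1\}^s$, its first $i$ letters are denoted by $\sigma|i$.

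**Definition 2.1.** For a family of points $x_\sigma\in X$, $\sigma\in\{0,1\}^s$, with repetitions allowed, put

$$r_i(\sigma)=d\big(x_\sigma,\ \operatorname{conv}\{x_{\sigma'}:\ \sigma'|i\ne\sigma|i\}\big),\qquad i=1,\dots,s.$$

The *convex separation* of $X$ of order $s$ is

$$\kappa_s=\kappa_s(X)=\sup_{\{x_\sigma\}}\ \min_\sigma\ \sum_{i=1}^s r_i(\sigma).$$

Note that $D\ge r_1(\sigma)\ge\dots\ge r_s(\sigma)$.

Sums of ordinary distances along trees are a basic tool in the theory of majorizing measures [13]. Separation from convex hulls at a single scale was studied by Artstein, Milman, Szarek and Tomczak-Jaegermann [1], who separate each point from its predecessors. We use the following symmetric variant. Let $a_n$ be the supremum of those $\delta\ge0$ for which $X$ contains $2^n$ points, each at distance at least $\delta$ from the convex hull of the others. Then $D=a_1\ge a_2\ge\dots$. These numbers determine $\kappa_s$ up to a factor of order $\log(2s)$.

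**Theorem 2.2.** For every $s$,

$$D\le\max_{n\le s}na_n\le\kappa_s\le5\sum_{n=1}^s a_n .$$

**Proof.** Take $2^n$ points as in the definition of $a_n$ and index them by words of length $n$. Let $x_\sigma$ be the point with index $\sigma|n$. Then $r_i(\sigma)\ge\delta$ for $i\le n$, which gives the lower bound.

Now take any family, fix $i$ and put $n=\lceil i/2\rceil$. Fewer than $2^n$ words of length $i$ have a continuation $\sigma$ with $r_i(\sigma)>a_n$. Otherwise, choosing one continuation for each of $2^n$ such words, we would contradict the definition of $a_n$. So the mean of $r_i(\sigma)$ over $\sigma$ is at most $a_{\lceil i/2\rceil}+D2^{-\lfloor i/2\rfloor}$. Summation gives $\kappa_s\le2\sum_{n\le s}a_n+3D$. ■

**Theorem 2.3.** If $X$ is the unit ball of a normed space of dimension $d$, then $\kappa_s\asymp\min(d,s)$.

**Proof.** Comparison of volumes gives $a_n\le4\cdot2^{-n/d}$, and the upper bound follows from Theorem 2.2.

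By Milman's quotient of subspace theorem [8], there are a subspace $B_1$ and a linear map $T:B_1\to R^m$, $m\ge d/2$, such that $T(X\cap B_1)$ contains the Euclidean unit ball and lies in the Euclidean ball of radius $C$. For some integer $n\ge\max(1,cd)$, the unit sphere of $R^m$ contains $2^n$ points with mutual distances at least $1/2$. Their scalar products are at most $7/8$, so each is at distance at least $1/8$ from the convex hull of the others. Taking preimages in $X\cap B_1$ we get $a_n\ge1/(8C)$. It remains to apply Theorem 2.2. ■

We shall construct families $\{x_\sigma\}$ from finite rooted trees. A vertex is identified with the set of leaves below it. Vertices other than leaves are called inner, and sums over vertices always run over inner ones. For a leaf $x$ of an inner vertex $A$, let $A(x)$ be the child of $A$ containing $x$. For leaves $x\ne y$, let $x\wedge y$ be the smallest vertex containing both. Thus $y\notin A(x)$ if and only if $x\wedge y\supseteq A$.

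**Lemma 2.4.** Let a point of $X$, denoted by the same letter, be attached to each leaf of a tree. Suppose each inner vertex $A$ has $2^{l(A)}$ children, $\sum_{A\ni x}l(A)\le s$ for every leaf $x$, and

$$d\big(x,\operatorname{conv}\{y:\ y\text{ is a leaf},\ y\notin A(x)\}\big)\ge t(A)\qquad\forall\,x\in A.$$

Then $\kappa_s\ge\min_x\sum_{A\ni x}l(A)t(A)$.

**Proof.** Index the children of $A$ by words of length $l(A)$. Concatenation along a branch gives a code for each leaf. Every $\sigma\in\{0,1\}^s$ begins with the code of exactly one leaf, which we take as $x_\sigma$. If position $i$ of $\sigma$ lies in the block belonging to $A$ and $\sigma'|i\ne\sigma|i$, then $x_{\sigma'}\notin A(x_\sigma)$. Hence $r_i(\sigma)\ge t(A)$. ■

The next lemma adapts the passage from measures to trees (cf. [13]) to a sequence of distances. Let $\mu$ be a probability measure on a finite set $S$. Let $\delta_0,\delta_1,\dots$ be functions on $S\times S$ such that $\sqrt{\delta_j}$ is a pseudometric and $\delta_j\le2^{-j}$. Put

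$$\rho_{j,k}(x)=\min\big\{r\ge0:\ \mu\{y:\delta_j(x,y)\le r\}\ge2^{-2^k}\big\},\qquad \rho_k(x)=\max_j\rho_{j,k}(x).$$

There are sets $T_{j,k}\subset S$ such that

$$|T_{j,k}|\le2^{2^k},\qquad \min_{z\in T_{j,k}}\delta_j(x,z)\le4\rho_{j,k}(x)\quad\forall\,x\in S.\tag{1}$$

Indeed, go through $S$ in the order of increasing $\rho_{j,k}$. Keep $x$ if the ball $\{y:\delta_j(x,y)\le\rho_{j,k}(x)\}$ is disjoint from the balls of the points already kept. Disjointness gives the first inequality, and the triangle inequality for $\sqrt{\delta_j}$ gives the second.

**Lemma 2.5.** Let $M\ge20$, $k_0\ge30$ and $N$ be integers. For each $k\ge k_0$ let $\lambda_k$ be a map on $S$ with at most $2^{2^{k-6}}$ values. Suppose that

$$\sum_{k=0}^N2^k\rho_k(x)\ge I\ge24\cdot2^{k_0}\qquad\forall\,x\in\operatorname{supp}\mu.$$

Then there is a tree with leaves in $S$ whose inner vertices $A$ carry integers $k=k(A)\in[k_0,N]$, $j=j(A)\le2k$ and numbers $r=r(A)\ge4^{-k}/8$ with the following properties.

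1) $A$ has $2^{2^{k-1}}$ children, and $\delta_j(x,y)\ge r$ whenever $x\wedge y=A$. The map $\lambda_k$ is constant on $A$.

2) If $A'\subsetneq A$ is an inner vertex, then $k(A')\ge k+M$ and $r(A')\le2\cdot2^{-(k(A')-k)/2}r$.

3) $2^n\rho_n(x)\le8\cdot2^{|n-k|/2}\,2^kr$ for all $x\in A$ and $0\le n\le N$.

4) $\sum_{A\ni x}2^{k(A)}r(A)\ge I/(96M)$ for every leaf $x$.

**Proof.** Fix $x\in\operatorname{supp}\mu$. Call $k\in[0,N]$ a peak if

$$2^n\rho_n(x)\le2^{|n-k|/2}\,2^k\rho_k(x)\qquad\text{for all }0\le n\le N.$$

For each $n$, any $k$ maximizing $2^{-|n-k|/2}2^k\rho_k(x)$ is a peak, and the maximum is at least $2^n\rho_n(x)$. Since $\sum_{i=-\infty}^\infty2^{-|i|/2}<6$, the sum of $2^k\rho_k(x)$ over the peaks is at least $I/6$.

Discard the peaks with $k<k_0$ or $\rho_k(x)<4^{-k}$. This loses at most $2^{k_0}+2\le I/12$. Among the remaining peaks keep the best residue class modulo $M$. We obtain a set $K(x)$ of *levels* of $x$ with

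$$\sum_{k\in K(x)}2^k\rho_k(x)\ge I/(12M).$$

For $k\in K(x)$, choose $j_k(x)$ at which the maximum defining $\rho_k(x)$ is attained. Let $r_k(x)$ be the power of two in $(\rho_k(x)/8,\ \rho_k(x)/4]$. Then $j_k(x)\le2k$, and each of $j_k,r_k$ has at most $2k+1$ possible values.

Call $W\subset\operatorname{supp}\mu$ a *cell of level $k$* if $k$ is a level of all its points, the maps $j_k,r_k,\lambda_k$ are constant on $W$, and $\mu(W)\ge2^{-2^{k-2}}$.

To find the root, classify the points of $\operatorname{supp}\mu$ by their first level $l$ and by the values of $j_l,r_l,\lambda_l$. For each $l$ there are at most $2^{2^{l-3}}$ classes. The classes that are not cells have total measure at most $\sum_{l\ge k_0}2^{-2^{l-3}}<1$. So some class is a cell.

Now let $W$ be a cell of level $k$, with values $j$ and $r$. From any $W'\subset W$ with $\mu(W')\ge2^{-2^{k-1}}$ we select a child as follows. If $k$ is the last level of some $x\in W'$, select the leaf $\{x\}$. Otherwise classify the points of $W'$ by their next level $l$, by $j_l,r_l,\lambda_l$, and by a $\delta_j$-nearest point of $T_{j,l-6}$. For each $l$ the number of classes is at most

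$$(2l+1)^2\,2^{2^{l-5}}\le2^{2^{l-3}}.$$

Since $\sum_{l\ge k+M}2^{-2^{l-3}}<2^{-2^{k-1}}$, some class is a cell of its level $l$. Select it. By (1) and the peak property, any two of its points satisfy

$$\delta_j(x,y)\le16\cdot2^{-(M-6)/2}\cdot8r\le r.$$

Start with $W'=W$. After each selection take a point $x$ of the selected set and delete $\{y:\delta_j(x,y)<4r\}$ from $W'$. The deleted set has measure less than $2^{-2^k}$, because $4r\le\rho_{j,k}(x)$. After fewer than $2^{2^{k-1}}$ deletions we still have

$$\mu(W')\ge2^{-2^{k-2}}-2^{-2^{k-1}}\ge2^{-2^{k-1}}.$$

So $2^{2^{k-1}}$ children can be selected. Between two different children, $\sqrt{\delta_j}\ge2\sqrt r-\sqrt r=\sqrt r$.

Repeat the construction in every selected cell. It terminates because the levels increase, and it gives 1). The levels of the inner vertices above a leaf $x$ are exactly the elements of $K(x)$. Hence 2)–4) follow from the choice of $K(x)$ and $r_k(x)$. ■

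Let us compare $\kappa_s$ with a purely metric quantity, the truncation of Talagrand's functional $\gamma_1$ [13]:

$$\gamma_s=\gamma_s(X)=\inf\ \sup_{x\in X}\ \sum_{n\ge0:\ 2^n\le s}2^n\,d(x,T_n).$$

The infimum is over sets $T_n\subset B$ with $|T_0|=1$ and $|T_n|\le2^{2^n}$.

Below $\zeta_1,\zeta_2,\dots$ are independent symmetric signs. The space $B$ has type $p\in(1,2]$ with constant $\tau$ if $E\|\sum\zeta_ix_i\|^p\le\tau^p\sum\|x_i\|^p$ for all finite families $x_i\in B$. Hilbert spaces and the spaces $L_q$, $1<q<\infty$, have such a type.

**Theorem 2.6.** In every Banach space $\kappa_s\le12\gamma_s$. If $B$ has type $p>1$ with constant $\tau$, then also $\gamma_s\le C(p,\tau)\kappa_s$.

**Proof.** Take a family $\{x_\sigma\}$, sets $T_n$, and $i=2^{n+1}\le s$. Consider the words $\sigma$ with $d(x_\sigma,T_n)<r_i(\sigma)/2$. If two of them differ in the first $i$ letters, their points cannot have a common nearest point in $T_n$. So the proportion of such words is at most $2^{-2^n}$. For uniformly distributed $\sigma$, monotonicity of $r_i$ gives

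$$E\sum_{i=1}^sr_i(\sigma)\le D+\sum_{2^{n+1}\le s}2^{n+1}\big(2E\,d(x_\sigma,T_n)+D2^{-2^n}\big).$$

Hence $\kappa_s\le4\gamma_s+4D\le12\gamma_s$, since $D\le2\gamma_s$.

For the second statement let $D=1$ and $N=\lfloor\log_2s\rfloor$. In the rest of this proof constants may depend on $p,\tau$. The integers $M$ and $k_0$ will be taken large depending only on $p,\tau$.

*Step 1. A measure.* Let $S\subset X$ be a finite $(1/s)$-net of $X$. Put $\delta_0(x,y)=\|x-y\|$ and $\delta_j=0$ for $j\ge1$. The function

$$J_\mu(x)=\int_0^1\min\big\{2^N,\ -\log_2\mu\{y:\|x-y\|\le t\}\big\}\,dt$$

is continuous in $\mu$. By Fubini's theorem,

$$\tfrac12\sum_{n=0}^N2^n\rho_n(x)\le J_\mu(x)\le1+\sum_{n=0}^N2^n\rho_n(x).$$

Put $g_\mu=(J_\mu-\int J_\mu\,d\mu)_+$. By Brouwer's theorem, Nash's map $\mu\mapsto(\mu+g_\mu)/(1+\sum_xg_\mu(x))$ has a fixed point $\mu$. For it, $g_\mu$ is proportional to $\mu$ and vanishes at some point of the support. So $g_\mu=0$. Thus $J_\mu\le J:=\int J_\mu\,d\mu$ on $S$, with equality on $\operatorname{supp}\mu$.

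Write $T_n=T_{0,n}$. Using these sets for $n\ge1$, we get $\gamma_s\le3+8J$ from (1). Put $I=J-1$. If $I<24\cdot2^{k_0}$, the statement follows from $\kappa_s\ge1$. Otherwise apply Lemma 2.5, with $\lambda_k(x)$ a nearest point of $T_{k-6}$. By (1) and property 3),

$$\operatorname{diam}A\le R\,r(A),\qquad R=2^{15}.\tag{2}$$

*Step 2. Separation inside a vertex.* We use Maurey's lemma [10]: if a finite set $U$ lies in a ball of radius $a$, then $\operatorname{conv}U$ can be covered by at most $|U|^{(4\tau a/b)^{p'}}$ balls of radius $b$, where $p'=p/(p-1)$. Its use for passing from packing to convex separation goes back to [1].

Fix a vertex $A$ with data $k,r$. Let $U_m$ consist of $0$ and the vectors $(y-z)/\|y-z\|$, $y\ne z\in T_m$. Put $\beta=1/(4p')$ and

$$Q=\alpha r\sum_{m=0}^{k-1}2^{\beta(k-m)}\operatorname{conv}U_m .$$

Cover the $m$-th summand by balls of radius $(r/8)(2^\beta-1)2^{-\beta(k-m)}$. This gives a covering of $Q$ by balls of radius $r/8$, and the binary logarithm of their number is at most

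$$\Big(\frac{32\tau\alpha}{2^\beta-1}\Big)^{p'}\sum_{m<k}2^{(k-m)/2}2^{m+1}\le2^{k-4},$$

provided $\alpha=\alpha(p,\tau)>0$ is small.

Put $c_0=(32\tau R)^{-p'}/16$ and $l(A)=\lfloor c_02^k\rfloor$, and require $c_02^{k_0}\ge1$. Choose a representative in each child of $A$. Draw $2^{l(A)}$ representatives independently and uniformly. For a drawn point $z$, let $K_z$ be the convex hull of the other draws.

By (2) and Maurey's lemma, $K_z+Q$ is covered by $2^{2^{k-3}}$ balls of radius $r/4$. A ball of radius $r/4+r/5$ contains at most one representative. So the probability that $d(z,K_z+Q)\le r/5$ for some draw is at most

$$2^{l(A)}\,2^{2^{k-3}}\,2^{-2^{k-1}}<1.$$

Fix an outcome for which this does not happen. The draws are then distinct. Keep only the corresponding children. For each kept $z$, the separation theorem gives a functional $u$ of norm one with

$$u(z)\ge\sup_{K_z}u+\sup_Qu+r/5 .$$

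By (2), $0\le\sup_Qu\le Rr$. Therefore

$$|u(y-y')|\le(R/\alpha)2^{-\beta(k-m)}\|y-y'\|\qquad\forall\,y,y'\in T_m,\ m<k.\tag{3}$$

Do this at every inner vertex. For a remaining leaf $x$ and $A\ni x$, write $u_A$ for the functional of the child $A(x)$. For large $M$, the children of $A$ have diameters at most $r(A)/20$, by (2) and property 2). Hence $u_A(x-y)\ge r(A)/10$ if $y$ is a remaining leaf with $x\wedge y=A$.

*Step 3. Separation in the whole tree.* Let $x\ne y$ be remaining leaves, $k'=k(x\wedge y)$ and $r'=r(x\wedge y)$. If $A'\supsetneq x\wedge y$, then $|u_{A'}(x-y)|\le Rr'$ by (2).

If $x\in A'\subsetneq x\wedge y$, put $m=\lfloor(k(A')+k')/2\rfloor$. By (1) and property 3), both $x$ and $y$ are within $32\cdot2^{-(m-k')/2}r'$ of $T_m$. So (2) and (3) give

$$|u_{A'}(x-y)|\le C\,2^{-\beta(k(A')-k')/2}\,r',$$

where $C$ does not depend on $M$.

For $A\ni x$ define

$$v=\sum_{A'\supseteq A}2^{-\beta(k(A)-k(A'))/4}u_{A'}.$$

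For large $M$ we have $\|v\|\le2$, and for every remaining leaf $y\notin A(x)$,

$$v(x-y)\ge2^{-\beta(k(A)-k')/4}\,r'\Big(\frac1{10}-(R+C)\sum_{i\ge M}2^{-\beta i/4}\Big)\ge\frac{r(A)}{40}.$$

The last inequality uses property 2). Also $\sum_{A\ni x}l(A)\le c_02^{N+1}\le s$ and $l(A)\ge c_02^{k(A)-1}$. Lemma 2.4 with $t(A)=r(A)/80$ and property 4) now give $\kappa_s\ge cI$. Since $\gamma_s\le11+8I$ and $\kappa_s\ge1$, the theorem follows. ■

**Remark 2.7.** In any Banach space, $\kappa_s$ can also be estimated from the dual side. Points $x_i$ as in the definition of $a_n$ have functionals $v_i$ of norm one with $v_i(x_i-x_j)\ge\delta$ for $j\ne i$. Then $(v_i-v_j)(x_i-x_j)\ge2\delta$. So the $v_i$ are $2\delta$-separated in the seminorm $\max_{x,y\in X}v(x-y)$, and Theorem 2.2 bounds $\kappa_s$ by packing numbers of the dual ball. We do not claim that $\kappa_s\asymp\gamma_s$ without the type assumption. Such comparisons are tied to the duality problem for metric entropy [1].

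## 3. The statistical method, an inequality for random signs

Let $(\Theta,\Sigma,P)$ be a probability space. We study the program

$$\text{minimize}\quad F(x)=Ef(x,\theta),\qquad x\in X,$$

under the following assumption, in which $L>0$ is a fixed number.

**A.** For every $\theta$ the function $f(\cdot,\theta)$ is convex and $L$-Lipschitz on $X$. For every $x\in X$ the function $f(x,\cdot)$ is integrable.

The statistical method minimizes $F_s(x)=\frac1s\sum_{k=1}^sf(x,\theta_k)$ over $X$, where the $\theta_k$ are independent with law $P$. Denote the optimal values of the two problems by $F^*,F_s^*$, their solution sets by $X^*,X_s^*$, and their $\varepsilon$-optimal sets by $X^*_\varepsilon,X^*_{\varepsilon s}$. The error of the method is

$$\Delta_s=\max_{x\in X_s^*}F(x)-F^*.$$

It is an upper semicontinuous function of $F_s\in C(X)$, and hence is measurable (cf. [5], Lemma 4.12). Put

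$$\ell_s=\ell_s(X)=\sup_{\|v_1\|,\dots,\|v_s\|\le1}\ \frac1s\,E\max_{x\in X}\sum_{i=1}^s\zeta_iv_i(x),\qquad v_i\in B^*.$$

Taking all $v_i$ equal and using Khinchin's inequality, we get $\ell_s\ge D/\sqrt{8s}$. In a Hilbert space $\ell_s\le D/\sqrt s$.

It is known that $\ell_s$ alone does not control $\Delta_s$. Shalev-Shwartz, Shamir, Srebro and Sridharan [11] showed that the method can fail on the unit ball of a Hilbert space. Feldman [6] proved that accuracy $\varepsilon$ may require of order $d/\varepsilon$ observations on the unit ball of $\ell_p^d$; see also [2]. Carmon, Livni and Yehudayoff [3] proved that, on the unit ball of any $d$-dimensional norm, of order $(d/\varepsilon)\log(1/\varepsilon)$ observations suffice in addition to those needed for linear functions. For the Euclidean ball, the order without the logarithm is stated in [4, Appendix A]. For general feasible sets there are upper bounds by entropy integrals, which also cover nonconvex and heavy-tailed integrands [9].

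We first split off the linear part of the error. The idea of this decomposition is taken from [3].

**Lemma 3.8.** Under assumption A there are a function $b(x,\theta)$, measurable in $\theta$, and random variables $\xi_s$ with the following properties. Here $\bar b(x)=Eb(x,\theta)$ and $b_s(x)=\frac1s\sum_kb(x,\theta_k)$.

1) $b(\cdot,\theta)$ is convex and $2L$-Lipschitz, $0\le b\le2LD$, and $\bar b\le F-F^*$ on $X$.

2) $|(F_s(x)-F_s^*)-(F(x)-F^*)|\le|b_s(x)-\bar b(x)|+2\xi_s$ for all $x\in X$.

3) $P\{\xi_s>4L\ell_s(1+\sqrt t)\}\le e^{-t}$ for all $t>0$.

**Proof.** Replacing $B$ by the closed span of $X$, we may assume that $B$ is separable. The formula $\min_{x\in X}(f(x,\theta)+L\|z-x\|)$ extends $f(\cdot,\theta)$ to a convex $L$-Lipschitz function of $z\in B$. Fix $x^*\in X^*$. There is $v\in\partial F(x^*)$ with $v(x-x^*)\ge0$ on $X$.

We use Strassen's theorem [12, Theorem 1]. On a separable Banach space, a linear functional dominated by the mean of a measurable family of uniformly Lipschitz sublinear functions is the mean of a weak\* measurable family of linear functionals dominated by them. Applied to the directional derivatives at $x^*$, it gives $g(\theta)\in\partial f(x^*,\theta)$ with $Eg=v$. Put $g_s=\frac1s\sum_kg(\theta_k)$ and

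$$b(x,\theta)=f(x,\theta)-f(x^*,\theta)-g(\theta)(x-x^*),\qquad \xi_s=\max_{x\in X}|(g_s-v)(x-x^*)|.$$

We have

$$F(x)-F^*=\bar b(x)+v(x-x^*),\qquad F_s(x)-F_s(x^*)=b_s(x)+g_s(x-x^*).$$

Property 1) follows from the subgradient inequality and the first identity. The right side of the second identity is at least $-\xi_s$, so $0\le F_s(x^*)-F_s^*\le\xi_s$. This proves 2).

Symmetrization gives $E\xi_s\le4L\ell_s$. Changing one observation changes $\xi_s$ by at most $2LD/s$. By the bounded differences inequality, $\xi_s\le E\xi_s+LD\sqrt{2t/s}$ with probability at least $1-e^{-t}$. Since $D\le\ell_s\sqrt{8s}$, we obtain 3). ■

The next theorem controls the nonnegative part $b$. It is the main step of the paper.

**Theorem 3.9.** For every $\eta\in(0,1]$ there is a constant $K=K(\eta)$ with the following property. Let $f_1,\dots,f_s:X\to[0,D]$ be convex and 1-Lipschitz, and let $\Lambda\ge K\kappa_s$. Then

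$$P\Big\{\exists\,x\in X:\ \ \Lambda\le\sum_if_i(x)\le2\Lambda,\ \ \sum_i\zeta_if_i(x)\ge\eta\sum_if_i(x)\Big\}\le e^{-\Lambda/(KD)}.$$

**Proof.** Let $D=1$, so that $\Lambda\ge K$. Denote the event by $G\subset\{-1,1\}^s$ and suppose that $\pi=P(G)>e^{-\Lambda/K}$. We shall show that, for large $K$, this implies $\kappa_s\ge c(\eta)\Lambda$ with $c(\eta)$ independent of $K$. This is a contradiction when $K>1/c(\eta)$.

For each $\zeta\in G$ fix a point $x(\zeta)$ satisfying the conditions of the event. Functions on $X$ are regarded as functions on $G$ through this map. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and scalar product in $R^s$.

*Step 1. Layers.* For $j\ge1$ and $t\in[0,1]$ put

$$\psi_j(t)=\min\{1,(2^jt-1)_+\},\qquad \varphi_j(t)=\int_0^t\psi_j(u)\,du.$$

Then $t=\sum_j2^{-j}\psi_j(t)$. Define

$$w_j(x)=\big(\psi_j(f_i(x))\big)_{i\le s}\in[0,1]^s,\qquad \Psi_j(x)=\sum_i\varphi_j(f_i(x)).$$

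Let $q_j(x)$ be the least power of two which is at least $2^{j/2}$ and at least the number of nonzero coordinates of $w_j(x)$. The function

$$h_{j,x}(z)=\frac1{q_j(x)}\sum_i\psi_j(f_i(x))\,f_i(z)$$

is convex and 1-Lipschitz in $z$.

Since $\psi_j$ is nondecreasing and $2^j$-Lipschitz,

$$\varphi_j(t')-\varphi_j(t)-\psi_j(t)(t'-t)\ge2^{-j-1}(\psi_j(t')-\psi_j(t))^2.$$

Summing over the coordinates, we obtain for all $x,y\in X$

$$h_{j,x}(x)-h_{j,x}(y)\ge\frac{2^{-j-1}|w_j(x)-w_j(y)|^2}{q_j(x)}-2^{-j/2}|\Psi_j(x)-\Psi_j(y)|.\tag{4}$$

Thus, among points with nearly equal values of $\Psi_j$, Euclidean separation of the vectors $w_j$ gives separation by a convex function on $X$.

Put $\delta_0=0$, and for $j\ge1$ put

$$\delta_j(x,y)=\begin{cases}2^{-j}\min\{1,\ |w_j(x)-w_j(y)|^2/q_j(x)\},&q_j(x)=q_j(y),\\ 2^{-j},&q_j(x)\ne q_j(y).\end{cases}$$

Each $\sqrt{\delta_j}$ is a pseudometric, and $\delta_j\le2^{-j}$.

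*Step 2. A measure with small balls.* We have $\sum_j2^{-j}1\{t>2^{-j}\}\le2t$. For $\zeta\in G$ and $K\ge5$ this gives

$$\sum_j2^{-j}q_j(\zeta)\le4\sum_if_i(\zeta)+5\le5\sum_if_i(\zeta)\le10\Lambda.\tag{5}$$

Put $c_1=\eta/10$ and $c_2=c_1^2/8$. Call $j$ *heavy* for $\zeta$ if $\langle\zeta,w_j(\zeta)\rangle\ge c_1q_j(\zeta)$. By the definition of $G$,

$$\sum_j2^{-j}\langle\zeta,w_j(\zeta)\rangle\ge\eta\sum_if_i(\zeta).$$

By (5), the indices that are not heavy contribute at most half of the right side. Since $\langle\zeta,w_j\rangle\le q_j$, we get

$$\sum_{j\text{ heavy}}2^{-j}q_j(\zeta)\ge\eta\Lambda/2.\tag{6}$$

Suppose $j$ is heavy for $\zeta$, and $\zeta'\in G$ satisfies $\delta_j(\zeta,\zeta')\le c_22^{-j}$. Then $q_j(\zeta')=q_j(\zeta)=q$. The vector $w_j(\zeta)-w_j(\zeta')$ has at most $2q$ nonzero coordinates, so its $\ell_1$-norm is at most $\sqrt{2q\cdot c_2q}=c_1q/2$. Consequently

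$$\langle\zeta,w_j(\zeta')\rangle\ge c_1q_j(\zeta')/2.\tag{7}$$

On the other hand, for fixed $\zeta'\in G$ and uniformly distributed $\zeta\in\{-1,1\}^s$, Hoeffding's inequality shows that (7) has probability at most $e^{-c_2q_j(\zeta')}$. Hence the variable

$$Y(\zeta)=\frac1{|G|}\sum_{\zeta'\in G}\ \sum_{j\ge1}e^{c_2q_j(\zeta')/2}\,1\{(7)\text{ holds}\}$$

has mean at most $C_1=1+\sum_j\exp(-c_22^{j/2}/2)$. By Markov's inequality, the set $S=\{\zeta\in G:Y(\zeta)\le2C_1/\pi\}$ contains at least half of $G$.

Let $\mu$ be the uniform measure on $S$. If $j$ is heavy for $\zeta\in S$, then

$$\mu\{\zeta':\delta_j(\zeta,\zeta')\le c_22^{-j}\}\le(4C_1/\pi)\,e^{-c_2q_j(\zeta)/2}.$$

Put $q^*=(4/c_2)\ln(4C_1/\pi)$. For large $K$ we have $q^*\le\eta\Lambda/4$. Let $\mathcal J$ be the set of heavy $j$ with $q_j=q_j(\zeta)\ge q^*$. By (6),

$$\sum_{j\in\mathcal J}2^{-j}q_j\ge\eta\Lambda/4.$$

For $j\in\mathcal J$ the measure of the above ball is at most $e^{-c_2q_j/4}$. So $\rho_k(\zeta)\ge c_22^{-j}$ whenever $2^k\le c_2q_j/4$. Also $1\le c_2q_j/4\le s$, because $q_j\ge q^*$ and $c_1q_j\le s$.

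A sum of distinct powers of two is at most twice its largest term. Therefore, with $N=\lfloor\log_2s\rfloor$,

$$\sum_{k=0}^N2^k\rho_k(\zeta)\ge\frac{c_2}2\sum_{j\in\mathcal J}2^{-j}\!\!\sum_{k\ge0:\ 2^k\le c_2q_j/4}\!\!2^k\ge\frac{c_2^2}{16}\sum_{j\in\mathcal J}2^{-j}q_j\ge\frac{c_2^2\eta}{64}\Lambda=:I.$$

This holds for every $\zeta\in S$.

*Step 3. The tree.* Let $k_0$ be the largest integer with $24\cdot2^{k_0}\le I$. For large $K$ we have $k_0\ge30$ and $\Lambda\le4^{k_0}$. For $k\ge k_0$, let $\lambda_k$ record the numbers

$$q_j\quad(1\le j\le2k),\qquad\qquad \lfloor16^k2^{-j/2}\Psi_j\rfloor\quad(j\ge1).$$

By (5), each number of the first kind has at most $4k+5$ possible values. We have $0\le\Psi_j\le2\Lambda\le2\cdot4^k$ on $S$. So each number of the second kind has at most $2^{6k+1}$ values, and it vanishes for $j>12k+2$. Thus $\lambda_k$ has at most $2^{100k^2}\le2^{2^{k-6}}$ values.

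Apply Lemma 2.5 with $M=20$, and attach the point $x(\zeta)$ to the leaf $\zeta$. Let $x\ne y$ be leaves, $k'=k(x\wedge y)$ and $r'=r(x\wedge y)$. Since $\lambda_{k'}(x)=\lambda_{k'}(y)$, inequality (4) and property 1) give

$$h_{j,x}(x)-h_{j,x}(y)\ge\begin{cases}r'/2-16^{-k'},&j=j(x\wedge y),\\-16^{-k'},&\text{for every }j\ge1.\end{cases}\tag{8}$$

For an inner vertex $A\ni x$ put

$$h=\sum_{A'\supseteq A}\Big(\frac{r(A)}{r(A')}+2^{-k(A')}\Big)h_{j(A'),x}.$$

By property 2), the coefficients have sum at most 3. So $h$ is convex and 3-Lipschitz. If $y\notin A(x)$, the vertex $x\wedge y$ occurs in the sum, and (8) gives

$$h(x)-h(y)\ge\Big(\frac{r(A)}{r'}+2^{-k'}\Big)\frac{r'}2-3\cdot16^{-k'}\ge\frac{r(A)}2 .$$

Here we used $r'\ge4^{-k'}/8$ and $k'\ge30$. By convexity, $h\le h(x)-r(A)/2$ on the convex hull of all such $y$. So $x$ is at distance at least $r(A)/6$ from this hull.

Finally, $\sum_{A\ni x}2^{k(A)-1}\le2^N\le s$. Lemma 2.4 and property 4) give

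$$\kappa_s\ge\frac I{12\cdot96\cdot20}=c(\eta)\Lambda .\ ■$$

## 4. The rate of convergence, its exactness

Put

$$R_s=\ell_s(X)+\kappa_s(X)/s .$$

We first show that the empirical and true optimality gaps agree on the whole of $X$, up to a prescribed relative error and an additive error of order $LR_s$.

**Theorem 4.10.** Under assumption A, for all $\eta\in(0,1]$, $s\ge1$ and $t\ge1$, with probability at least $1-e^{-t}$,

$$\big|(F_s(x)-F_s^*)-(F(x)-F^*)\big|\le\eta\,(F(x)-F^*)+C(\eta)LR_s\,t\qquad\forall\,x\in X.$$

The constant $C(\eta)$ depends only on $\eta$.

**Proof.** Put $\eta'=\eta/4$ and $K=K(\eta')$. For fixed observations, the functions $f_i=b(\cdot,\theta_i)/(2L)$ satisfy the conditions of Theorem 3.9. Let

$$V=\max_{x\in X}\sum_i(\zeta_i-\eta')f_i(x).$$

If $V\ge\Lambda>0$, a maximizing point satisfies $\sum_if_i(x)\ge\Lambda$ and $\sum_i\zeta_if_i(x)\ge\eta'\sum_if_i(x)$. Apply Theorem 3.9 to $\Lambda,2\Lambda,4\Lambda,\dots$. Since $\kappa_s\ge D$, we get

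$$P\{V\ge\Lambda\}\le2e^{-\Lambda/(KD)}\qquad\text{for }\Lambda\ge K\kappa_s.$$

Integration gives

$$Ee^{V/(2KD)}\le e^{\kappa_s/(2D)}+2\le e^{2\kappa_s/D}.$$

Next we use symmetrization with an offset, as in [7], [14]. Put

$$Z_\pm=\max_{x\in X}\big[\pm(b_s(x)-\bar b(x))-\eta'(b_s(x)+\bar b(x))\big].$$

Let $\theta_i'$ be an independent copy of the sample. For $u>0$, Jensen's inequality and random interchange of $\theta_i$ with $\theta_i'$ give

$$Ee^{usZ_\pm}\le E\exp\Big(u\max_x\sum_i(\zeta_i-\eta')b(x,\theta_i)+u\max_x\sum_i(-\zeta_i-\eta')b(x,\theta_i')\Big).$$

By the Cauchy–Schwarz inequality, the right side is at most $Ee^{4uLV}$. Taking $u=1/(8KLD)$, we obtain

$$P\{Z_\pm>z\}\le e^{-t},\qquad z=8KL(2\kappa_s+Dt)/s.$$

If $Z_+\le z$ and $Z_-\le z$, then $(1-\eta')|b_s-\bar b|\le2\eta'\bar b+z$ on $X$. Hence $|b_s-\bar b|\le\eta\bar b+2z$. Together with Lemma 3.8 and $D\le\kappa_s$, this proves the stated inequality with probability at least $1-3e^{-t}$. It remains to replace $t$ by $3t$. ■

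We can now determine the rate. Statement 1) below is normalized convergence in the sense of [5], in the form valid for every $s$, with one distribution function for all spaces, sets and programs.

**Theorem 4.11.** There are absolute constants $c,C>0$ such that the following holds for every Banach space $B$, every convex compact set $X\subset B$ of positive diameter, and every $s\ge1$.

1) For every program satisfying A and every $t$,

$$P\{\nu_s\Delta_s<t\}\ge H(t)=\big(1-e^{1-t/C}\big)_+,\qquad \nu_s=1/(LR_s).$$

2) With the supremum over all programs on $X$ satisfying A,

$$LR_s/24\le\sup E\Delta_s\le CLR_s .$$

3) There is a program satisfying A, with finite $\Theta$, for which $P\{\Delta_s\ge LR_s/50\}\ge c$.

**Proof.** Statement 1) follows from Theorem 4.10 with $\eta=1/2$ and $x\in X_s^*$. Integration gives the upper bound in 2), and also $E\Delta_s^2\le CL^2R_s^2$. For the lower bound let $L=1$. We construct two kinds of programs.

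*The term $\kappa_s/s$.* The construction follows the principle of [6], [11]: the empirical problem ignores scenarios that have not been observed. Take a family $\{x_\sigma\}$ as in Definition 2.1. Let $\theta$ be uniform on $\{1,\dots,4s\}$, and put

$$f(x,i)=\begin{cases}d\big(x,\operatorname{conv}\{x_\sigma:\sigma_i=0\}\big),&i\le s,\\0,&i>s.\end{cases}$$

Assumption A holds, and $F^*=F(x_{0\dots0})=0$.

For $i\le s$, put $\sigma_i=1$ if $i$ does not occur in the sample, and $\sigma_i=0$ otherwise. Then $F_s(x_\sigma)=0$, so $x_\sigma\in X_s^*$. If $\sigma_i=1$, then $f(x_\sigma,i)\ge r_i(\sigma)$.

Let $N_i$ be the number of observations not exceeding $i$. The sequence $N_i/i$, $1\le i\le4s$, is a reverse martingale with mean $1/4$. By Doob's inequality, with probability at least $1/2$ we have $N_i\le i/2$ for all $i$. On this event $\sigma_1+\dots+\sigma_i\ge i/2$ for all $i\le s$. Since $r_i(\sigma)$ is nonincreasing in $i$, summation by parts gives

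$$\Delta_s\ge\frac1{4s}\sum_{i=1}^s\sigma_ir_i(\sigma)\ge\frac1{8s}\sum_{i=1}^sr_i(\sigma).$$

Hence $\sup E\Delta_s\ge\kappa_s/(16s)$.

*The term $\ell_s$.* Take functionals $v_1,\dots,v_s$ of norm at most one. Choose independent symmetric signs $\zeta_{ia}$, $1\le i\le s$, $1\le a\le4$. For each choice of signs consider the program with $\theta=(i,a)$ uniformly distributed and $f(x,\theta)=-\zeta_{ia}v_i(x)$.

We average over the signs and the sample. Since $E|\sum_a\zeta_{ia}|=3/2$, symmetry and Jensen's inequality give

$$-EF^*\ge\frac3{8s}\,E\max_{x\in X}\sum_i\zeta_iv_i(x).$$

Choose $\hat x\in X_s^*$ as a function of the observed indices and their signs. The unobserved signs contribute zero to $EF(\hat x)$. At most $s$ indices are observed, so $-EF(\hat x)\le\ell_s/4$. Subtracting, and taking the supremum over the $v_i$, we obtain $\sup E\Delta_s\ge\ell_s/8$.

The larger of the two lower bounds is at least $R_s/24$, which proves 2). One of the constructed programs therefore has $E\Delta_s\ge R_s/25$. Statement 3) follows from the bound on $E\Delta_s^2$ and the Paley–Zygmund inequality. ■

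The same number $LR_s$ gives the order of the smallest tolerance at which approximate solution sets are reproduced with a given relative accuracy.

**Corollary 4.12.** Let $\eta\in(0,1)$ and $t\ge1$. There is a constant $C'(\eta)$ such that, under assumption A and for $\varepsilon\ge C'(\eta)LR_st$, with probability at least $1-e^{-t}$,

$$X^*_{(1-\eta)\varepsilon}\subset X^*_{\varepsilon s}\subset X^*_{(1+\eta)\varepsilon}.$$

On this event the Hausdorff distance between $X^*_{\varepsilon s}$ and $X^*_\varepsilon$ is at most $\eta D$. If $0\le\varepsilon<LR_s/100$, then for some program satisfying A the right inclusion fails with probability at least $c$.

**Proof.** Apply Theorem 4.10 with $\eta/4$, and choose $C'(\eta)$ so that its additive term is at most $\eta\varepsilon/4$. Both inclusions follow.

For $0<\varepsilon_1<\varepsilon_2$, the contraction with ratio $\varepsilon_1/\varepsilon_2$ towards a point of $X^*$ maps $X^*_{\varepsilon_2}$ into $X^*_{\varepsilon_1}$, as in [5], Theorem 3.11. It moves points by at most $(1-\varepsilon_1/\varepsilon_2)D$. This gives the bound on the Hausdorff distance. The last statement follows from Theorem 4.11, 3). ■

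**Corollary 4.13.** Let $\mathcal E_s=\sup E\Delta_s$, the supremum being over the programs on $X$ that satisfy A with $L=1$.

1) Let $0<\alpha\le1/2$. In any Banach space, $\mathcal E_s=O(s^{-\alpha})$ if and only if $\ell_s=O(s^{-\alpha})$ and $a_n=O(n^{-\alpha})$.

2) If $X$ is the unit ball of any normed space of dimension $d$, then $\mathcal E_s\asymp\ell_s+\min(1,d/s)$, with absolute constants.

3) If $B$ has type $p>1$ with constant $\tau$, then $\mathcal E_s\asymp\ell_s+\gamma_s/s$, with constants depending only on $p,\tau$.

4) If $B$ is a Hilbert space, then $\mathcal E_s\asymp D/\sqrt s+\gamma_s/s$, with absolute constants. In particular, $\mathcal E_s=O(1/\sqrt s)$ if and only if $X$ can be covered by $\exp(O(\delta^{-2}))$ balls of radius $\delta$ as $\delta\to0$.

**Proof.** Combine Theorem 4.11 with Theorems 2.2, 2.3 and 2.6. For the last assertion, let $e_n$ be the infimum of the radii with which $X$ can be covered by $2^{2^n}$ balls. With $N=\lfloor\log_2s\rfloor$ we have

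$$2^Ne_N\le\gamma_s\le D+\sum_{n=1}^N2^ne_n .$$

So $\gamma_s=O(\sqrt s)$ if and only if $e_n=O(2^{-n/2})$, which is the stated covering condition. ■

Statement 2) removes the logarithm from the bound of [3] for general norms and shows that the resulting order is exact for every norm.

The lower bounds concern the worst element of $X_s^*$, and the programs attaining them may depend on $s$. An individual program may converge faster. Unbounded random Lipschitz constants and constraints in expectations are not covered by these results.
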